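# Residual variance and the sample complexity of testing in high-dimensional Gaussian multi-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian linear model with known predictor covariance, the residual variance can be estimated from $n\gg\sqrt d$ observations, which may be far too few to estimate the $d$ coefficients. We determine how far this phenomenon extends to multi-index models. The predictors are Gaussian with known covariance, and the number of indices and the conditional law of the outcome are fixed as $d\to\infty$. That law is otherwise arbitrary.

We show that telling two distinct models apart takes order $d^{1-1/v}$ observations, where $v\in\{1,2,\dots,\infty\}$ is the size of the smallest tree on which certain conditional moments of the models differ. Every value of $v$ occurs. For $2\le v<\infty$ we find the exact limiting minimax error and a polynomial-time test that attains it. We also characterize the pairs with $v=\infty$.

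Between the thresholds, these results give the limiting minimax risk for every continuous functional on a compact class of models. For single-index models with outcomes in $[0,1]$ and an unknown nondecreasing 1-Lipschitz link, the minimax error for the residual variance is of order $1-\alpha$ when $n=d^\alpha$, $0<\alpha<1$. It vanishes if and only if $n\ge d^{1-o(1)}$.

## 1. Introduction

Suppose that $(x_1,y_1),\dots,(x_n,y_n)$ are independent observations from the multi-index model

$$x_i\sim N(0,I_d),\qquad z_i=U^Tx_i,\qquad y_i\mid x_i\sim\mu(\,\cdot\mid z_i).\tag{1}$$

Here $U$ is an unknown $d\times r$ matrix with orthonormal columns, and the outcomes lie in a Polish space $\mathcal Y$. By a *model* we mean the joint law $\mu$ of $(z_i,y_i)$. It may be any law on $\mathbb R^r\times\mathcal Y$ whose first marginal is $N(0,I_r)$. Write $P_{\mu,U}$ for the law of $(x_i,y_i)$, and let $X=(x_1,\dots,x_n)^T$. Generalized linear models, phase retrieval and neural networks with a first layer of fixed width all have the form (1).

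Many quantities of interest depend on $\mu$ and not on $U$. Examples are the residual variance $\sigma^2=E\{\mathrm{Var}(y\mid x)\}$, the signal-to-noise ratio and the Bayes error. For the linear model with Gaussian errors, Dicker (2012) constructed an estimator of $\sigma^2$ whose error is of order $\sqrt{d+n}/n$ when $\mathrm{Var}(y)$ is bounded. It needs no sparsity, and it is consistent at sample sizes where the coefficients are non-estimable. This raises a general question: which features of $\mu$ can be learned without learning $U$, and from how many observations?

Earlier answers concern particular models.

- The threshold $\sqrt d$ is optimal for the linear model (Ingster et al., 2010; Verzelen and Gassiat, 2018). Up to logarithms, it also governs the testing of halfspaces (Balcan et al., 2012).
- Kong and Valiant (2018) treat linear and logistic models with $n=o(d)$, and allow an unknown covariance.
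- For $n$ proportional to $d$, Chen et al. (2024) estimate functionals of generalized linear models with a known link, and Sawaya et al. (2024) estimate an unknown monotone link.

In this paper we answer the question for all models of the form (1). To each pair $\mu,\nu$ we attach a number $v\in\{1,2,\dots,\infty\}$, defined through moments indexed by trees. If the models are distinct, then the sample size needed to distinguish them is of order $d^{1-1/v}$. The only possible sample complexities are therefore

$$1,\quad d^{1/2},\quad d^{2/3},\quad d^{3/4},\quad\dots,\quad d .$$

Dicker's threshold is the case of a tree with one edge. To our knowledge, neither this classification nor the limiting errors at the thresholds beyond $\sqrt d$ were known, even for $r=1$.

### 1.1. Distributional assumptions

Normality of the predictors is used throughout. A known positive definite covariance reduces to (1) by whitening, but an unknown covariance is not covered. All limits are taken as $d\to\infty$ with $n=n(d)$, while $r$ and the models, or classes of models, stay fixed. We do not assume that $\mu$ has a density, that the link is smooth, or that there is any noise.

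Adding an index that is independent of everything else does not change the family $\{P_{\mu,U}\}_U$. We may thus assume that two given models have the same $r$. We call them *distinct* if $P_{\mu,U}\ne P_{\nu,U'}$ for all $d,U,U'$.

### 1.2. Non-estimability of the indices

When $n=o(d)$, no estimated direction is correlated with $U$, whatever the model. To see this, let $U$ be Haar distributed. It is independent of $X$, so its projection on the row space of $X$ has expected squared Frobenius norm $rn/d$. Given the data, the law of $U$ is invariant under rotations that fix this row space pointwise. Hence any unit vector $\hat u$ computed from the data satisfies

$$E\|U^T\hat u\|^2\le \frac{2rn}{d}+\frac{2r}{d-n}\to0 .$$

Every threshold with $v<\infty$ lies in this regime.

### 1.3. Additional remarks

Several ingredients have precedents. Our statistics extend the edge statistic of Dicker (2012) and the path statistics of Kong and Valiant (2018). In the latter work, sample sizes $d^{1-1/k}$ arise from estimating powers of an unknown covariance. Similar exponents arise from moment matching for discrete distributions (Valiant, 2011). Graph-indexed invariant polynomials are developed by Kunisky et al. (2024), and trees play a leading role in the analysis of low-degree estimators by Montanari and Wein (2022). Our central limit theorem follows the usual argument for connected subgraph counts (Janson, 1994).

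The subspace in Section 3 is obtained by iterating the inverse regression of Li (1991). The same iteration appears in work on learning $U$ from at least order $d$ observations (Troiani et al., 2025; Damian et al., 2025), which builds on the staircase property of Abbe et al. (2022).

The main new step is the lower bound in Theorem 2, which applies to all tests. For $n\gg\sqrt d$, both hypotheses are typically easy to tell from independence, so they cannot be compared through a second moment calculation against that null. We instead interpolate between them, in the spirit of Lindeberg's method (Chatterjee, 2006). The directions orthogonal to $U$ add a Wishart matrix to $XX^T$. This makes an arbitrary test smooth enough to be expanded over connected graphs, and only the trees with $v$ vertices survive in the limit.

### 1.4. Overview of the paper

Section 2 introduces tree moments and treats finite $v$. Section 3 treats $v=\infty$. Section 4 applies the results to the residual variance and other functionals, and Section 5 discusses open questions. Proofs are in the Appendix. Two lemmas on Gaussian and Wishart matrices are proved in the Supplemental Text, after the references.

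We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\mathrm{He}_k$ for the monic Hermite polynomials with weight $\phi$, and $(n)_p=n(n-1)\cdots(n-p+1)$.

## 2. Different tree moments: $v<\infty$

### 2.1. Motivation and the basic statistics

Apart from diagonal terms and normalization, Dicker's estimator of the signal strength is the average of $y_iy_j\,x_i^Tx_j$ over pairs $i\ne j$. Its mean does not involve $U$, because $E(x_i^Tx_j\mid y_i,y_j)=E(z_i^Tz_j\mid y_i,y_j)$. We regard the inner product as an edge joining two observations, and replace the edge by a tree.

Let $\mathcal T_p$ be the set of trees on the vertex set $\{1,\dots,p\}$, each identified with its set of edges. For independent $(z_j,y_j)\sim\mu$ and $t\in\mathcal T_p$, define the *tree moment*

$$w^\mu_t(y_1,\dots,y_p)=E\Big(\prod_{\{j,l\}\in t}z_j^Tz_l\ \Big|\ y_1,\dots,y_p\Big).\tag{2}$$

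It has finite moments of all orders and is unchanged by rotating $z$. It is also unchanged by adding an independent index, since every nonempty set of edges of $t$ has a leaf.

**Definition.** Put $v(\mu,\nu)=1$ if $y$ has different laws under $\mu$ and $\nu$. Otherwise, $v(\mu,\nu)$ is the least $p$ such that $w_t^\mu\ne w_t^\nu$ with positive probability for some $t\in\mathcal T_p$. If there is no such $p$, put $v(\mu,\nu)=\infty$.

To estimate tree moments, the products of inner products must be centered. For a forest $F$ and vectors $x_j$ of any common dimension, let

$$\mathrm{He}_F(x_1,\dots,x_p)=E_\zeta\prod_{\{j,l\}\in F}(x_j+\mathrm i\zeta_j)^T(x_l+\mathrm i\zeta_l),\tag{3}$$

where the $\zeta_j$ are independent standard normal vectors. Equivalently, expand $\prod x_j^Tx_l$ in coordinates and replace each power $x_{ja}^k$ by $\mathrm{He}_k(x_{ja})$. For $t\in\mathcal T_p$ and $g:\mathcal Y^p\to\mathbb R$, define

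$$T_{t,g}=\frac1{(n)_p}\sum_{i_1,\dots,i_p\text{ distinct}}g(y_{i_1},\dots,y_{i_p})\,\mathrm{He}_t(x_{i_1},\dots,x_{i_p}).$$

By (3) this statistic is rotation invariant, so its law does not depend on $U$. For fixed $p$, it takes polynomially many arithmetic operations and evaluations of $g$.

### 2.2. Consistency

**Theorem 1.** [Mean and variance] *Let $t\in\mathcal T_p$, $n\ge2p$ and $Eg^4<\infty$.*

*(i) For a constant $C$ depending only on $p$ and $r$,*

$$E_\mu T_{t,g}=E_\mu\{g(y_1,\dots,y_p)\mathrm{He}_t(z_1,\dots,z_p)\},\qquad \mathrm{Var}_\mu(T_{t,g})\le C(Eg^4)^{1/2}\Big(\frac1n+\frac{d^{p-1}}{n^p}\Big).$$

*(ii) If $v(\mu,\nu)\ge p\ge2$, then $E_\nu T_{t,g}-E_\mu T_{t,g}=E\{g\,(w_t^\nu-w_t^\mu)\}$.*

Thus trees with $p$ vertices become usable once $n\gg d^{1-1/p}$.

### 2.3. Asymptotic optimality

The minimax error for testing $\mu$ against $\nu$ is

$$\mathcal R_{n,d}(\mu,\nu)=\inf_S\Big\{\sup_UE_{\mu,U}S+\sup_UE_{\nu,U}(1-S)\Big\},$$

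where $S$ ranges over all measurable functions of the data with values in $[0,1]$. For a family of functions $g=(g_t)_{t\in\mathcal T_v}$, write $\|g\|^2=(v!)^{-1}\sum_{t\in\mathcal T_v}Eg_t^2$. The next theorem is our main result.

**Theorem 2.** [Limiting minimax error] *Suppose that $v=v(\mu,\nu)$ satisfies $2\le v<\infty$, and let*

$$D=\frac1{v!}\sum_{t\in\mathcal T_v}E(w_t^\nu-w_t^\mu)^2>0 .$$

*If $n^v/d^{v-1}\to\lambda\in[0,\infty]$, then*

$$\mathcal R_{n,d}(\mu,\nu)\to2\Phi\big(-\tfrac12\sqrt{\lambda D}\,\big).$$

*The limit is attained by comparing $T=(v!)^{-1}\sum_{t\in\mathcal T_v}T_{t,\,w_t^\nu-w_t^\mu}$ with the midpoint of its two means.*

**Example 1** (Linear models). Let $y=\tau z+\epsilon$, with independent $\epsilon\sim N(0,1-\tau^2)$. The tree moment of an edge is $\tau^2y_1y_2$. Two different values of $\tau^2$ give $v=2$ and $D=(\tau_\nu^2-\tau_\mu^2)^2/2$. This agrees with the leading term $2d/n^2$ in the variance of Dicker's estimator.

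**Example 2** (Single-index models). Let $r=1$ and $M_k(y)=E(z^k\mid y)$, so that $w_t=\prod_jM_{\deg(j)}(y_j)$. Suppose that two models have the same law of $y$ and the same $M_1\not\equiv0$, and that $k\ge2$ is the first order at which $M_k$ differs. The first tree to detect this is the star with $k$ leaves. Hence

$$v=k+1,\qquad D=\frac1{k!}\,(EM_1^2)^k\,E(M_k^\nu-M_k^\mu)^2 .$$

Every $k\ge2$ occurs. Take binary outcomes with success probabilities $\Phi(z)$ and $\Phi(z)+c\,\mathrm{He}_k(3z)e^{-4z^2}$, where $c>0$ is small. The perturbation times $\phi(z)$ is proportional to $\mathrm{He}_k(3z)\phi(3z)$, whose first nonzero moment has order $k$.

**Example 3** (Stars do not suffice). Let $r=2$ and $y\in\{\pm1\}$, with

$$E(y\mid z)=\tfrac12\,\mathrm{sign}(z^{(1)})\{1+c\,\mathrm{sign}(z^{(2)})\},\qquad 0\le c\le1 .$$

Then $\sigma^2=(3-c^2)/4$. The law of $(z^{(1)},y)$ does not depend on $c$, and $E(z\mid y)=(y/\sqrt{2\pi},0)^T$, so no star detects $c$. However, $E(z^{(1)}z^{(2)}\mid y)=cy/\pi$, and the path on four vertices has moment $y_1y_4(1+c^2y_2y_3/\pi^2)/(2\pi)$. Distinguishing two residual variances in this family therefore takes order $d^{3/4}$ observations.

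## 3. Identical tree moments: $v=\infty$

Let $\Pi_V$ denote orthogonal projection on a subspace $V\subseteq\mathbb R^r$. Starting from $V_0=\{0\}$, define

$$V_{j+1}=\mathrm{span}\big\{E_\mu[z\,h(\Pi_{V_j}z,y)]:h\text{ bounded and measurable}\big\}.$$

Thus $V_1$ is found by regressing $z$ on $y$, and each later step adds the directions already found to the regressors. The subspaces increase to a limit $V_\mu$. The *core* of $\mu$ is the law of $(\Pi_{V_\mu}z,y)$, considered up to linear isometries of $V_\mu$.

**Proposition 1.** *We have $v(\mu,\nu)=\infty$ if and only if $\mu$ and $\nu$ have the same core.*

**Theorem 3.** [Linear sample complexity]

*(i) If $\mu$ and $\nu$ have the same core and $n/d\to0$, then $\mathcal R_{n,d}(\mu,\nu)\to1$.*

*(ii) If $\mu$ and $\nu$ are distinct and $n/d\to\infty$, then $\mathcal R_{n,d}(\mu,\nu)\to0$.*

When $v=1$, the outcomes alone give a consistent test as $n\to\infty$. Combining this with Theorems 2 and 3 gives the classification.

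**Corollary 1.** *Let $\mu,\nu$ be distinct models and $v=v(\mu,\nu)$, with the convention $1/\infty=0$. Then*

$$\mathcal R_{n,d}(\mu,\nu)\to\begin{cases}1&\text{if }n/d^{1-1/v}\to0,\\ 0&\text{if }n/d^{1-1/v}\to\infty.\end{cases}$$

**Example 4.** Let $y=z^{(1)}+(z^{(2)})^2+\epsilon$, with independent Gaussian $\epsilon$. By symmetry in $z^{(2)}$, the space $V_\mu$ is the first coordinate axis. This model has the same core as the linear model $y=z^{(1)}+\epsilon'$, where $\epsilon'$ is independent of $x$ and distributed as $(z^{(2)})^2+\epsilon$. The two residual variances differ by 2, and no test detects the difference with $o(d)$ observations.

## 4. Residual variance and other functionals

Let $\mathcal M$ be a class of models with $r$ indices and let $\theta:\mathcal M\to\mathbb R$. Define the minimax risk

$$\mathcal E_{n,d}=\inf_{\hat\theta}\ \sup_{\mu\in\mathcal M}\ \sup_U E_{\mu,U}|\hat\theta-\theta(\mu)|.$$

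Let $\omega_p$ be the supremum of $|\theta(\mu)-\theta(\nu)|$ over pairs in $\mathcal M$ with $v(\mu,\nu)>p$. Let $\omega_\infty$ be the supremum over pairs with the same core.

**Theorem 4.** [Limiting minimax risk] *Suppose that $\mathcal M$ is compact and $\theta$ is continuous, for the topology of weak convergence.*

*(i) Let $1\le p<\infty$. If $n/d^{1-1/p}\to\infty$, then $\limsup\mathcal E_{n,d}\le\omega_p/2$. If $n/d^{1-1/(p+1)}\to0$, then $\liminf\mathcal E_{n,d}\ge\omega_p/2$.*

*(ii) If $\liminf\log n/\log d\ge1$, then $\limsup\mathcal E_{n,d}\le\omega_\infty/2$. If $n/d\to0$, then $\liminf\mathcal E_{n,d}\ge\omega_\infty/2$.*

**Remark.** For $n=d^\alpha$ with $0<\alpha<1$, the limiting risk is a step function of $\alpha$ that can jump only at $1/2,2/3,3/4,\dots$. Moreover, $\theta$ is uniformly consistently estimable for some $n=o(d)$ exactly when it is a function of the core.

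**Corollary 2.** *Let $\mathcal M$ consist of all models with $r=1$ and $y\in[0,1]$ whose link $f(z)=E(y\mid z)$ is nondecreasing and 1-Lipschitz. Let $\theta=\sigma^2$. There are absolute constants $c,C>0$ such that, if $\log n/\log d\to\alpha\in(0,1)$, then*

$$c(1-\alpha)\le\liminf\mathcal E_{n,d}\le\limsup\mathcal E_{n,d}\le C(1-\alpha).$$

*Furthermore, $\mathcal E_{n,d}\to0$ if and only if $\liminf\log n/\log d\ge1$.*

So Dicker's conclusion survives an unknown link in this class. The residual variance is estimable when $d/n$ is bounded, and even when $n=d/\log d$ and the index is non-estimable. The cost of the unknown link is that no power $d^\alpha$ with $\alpha<1$ suffices.

## 5. Discussion

For $n=o(d)$, the features of a fixed multi-index model that can be learned are those of its core. They become visible in stages, according to the size of the tree that expresses them. The optimal tests at these stages run in polynomial time. Computational barriers of the kind studied by Damian et al. (2024) can therefore affect the testing of two fixed models only when $v=\infty$.

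Three questions are left open. We have not found the limiting error when $v=\infty$ and $n/d$ tends to a positive constant. Our constants depend on $r$ and $v$, so the results do not cover a growing number of indices or give rates of convergence in Theorem 4(ii). Finally, the lower bound relies on the Wishart distribution, and we do not know which non-Gaussian designs have the same thresholds.

## Appendix

### Proof of Theorem 1

After a rotation, $x_i=(z_i,G_i)$, where the $G_i$ are the rows of an $n\times(d-r)$ standard normal matrix $G$ that is independent of all $(z_i,y_i)$. Splitting each inner product in (3) gives

$$\mathrm{He}_t(x)=\sum_{F\subseteq t}\mathrm{He}_{t\setminus F}(z)\,\mathrm{He}_F(G).$$

Write $T_{t,g}=\sum_FT_F$ accordingly. The term $T_\emptyset$ is a U-statistic in the $(z_i,y_i)$. It has the stated mean, and its variance is at most $C(Eg^4)^{1/2}/n$.

Let $F\neq\emptyset$ touch $j$ vertices, so that $|F|\le j-1$. The polynomial $\mathrm{He}_F(G)$ is a sum of $(d-r)^{|F|}$ products of Hermite polynomials, one for each assignment of columns to edges. Each product has mean zero and bounded norm, and it is orthogonal to all but a bounded number of the others. Hence $E\,\mathrm{He}_F(G)^2\le Cd^{|F|}$.

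Each product has positive degree in exactly the $j$ rows touched by $F$. So two summands of $T_F$ are orthogonal unless they use the same set of $j$ rows, and at most $Cn^{2p-j}$ pairs of summands do so. It follows that

$$ET_F=0,\qquad ET_F^2\le C(Eg^4)^{1/2}\,d^{|F|}/n^j.\tag{4}$$

Since $d^{j-1}/n^j\le\max(1/n,\,d^{p-1}/n^p)$, this proves (i).

For (ii), note that $\mathrm{He}_t(z)$ is obtained by applying $\exp(-\sum_j\Delta_j/2)$ to $\prod_{\{j,l\}\in t}z_j^Tz_l$, where $\Delta_j$ is the Laplacian in $z_j$. Applied to the product over a forest, $\Delta_j/2$ gives a sum of terms in which two edges $\{j,l\},\{j,l'\}$ are replaced by $\{l,l'\}$. Each resulting graph is a forest with one edge fewer.

Thus $\mathrm{He}_t(z)$ equals the product over $t$ plus a linear combination of products over disconnected forests. The conditional mean of each of the latter is a product of tree moments on fewer than $p$ vertices, and these agree under $\mu$ and $\nu$. ∎

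### Proof of Theorem 2

Since $\mathcal R_{n,d}$ is nonincreasing in $n$, it suffices to find its limit for $0<\lambda<\infty$. The assertion about $T$ for $\lambda=\infty$ follows from Theorem 1. For $\lambda=0$, it follows because the limit $\mathcal R_{n,d}\to1$, applied to an invariant test and to its complement, forces the error sum of that test to tend to 1.

So let $0<\lambda<\infty$ and put $k=v-1$. Then $n\asymp d^{1-1/v}$.

**Upper bound.** By Theorem 1(ii), $E_\nu T-E_\mu T=D$. By (4), every $T_F$ with $\emptyset\ne F\ne t$ tends to zero in $L^2$, since such an $F$ has $j<v$ or $|F|<k$. Also $\mathrm{Var}(T_\emptyset)\to0$. In the term $F=t$, the assignments that repeat a column contribute $O(d^{k-1}/n^v)=o(1)$ to the second moment.

What remains is $(n)_v^{-1}$ times the statistic of Lemma S2, with $g=w^\nu-w^\mu$ and with $\mathcal A$ the set of all $k$-tuples of distinct columns. Hence $T-ET\leadsto N(0,D/\lambda)$ under either model. Each error probability of the midpoint test tends to $\Phi(-\sqrt{\lambda D}/2)$.

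**Lower bound.** The proof uses three lemmas and the following notation.

A *decorated tree* has a bounded measurable function $g_j$ on $\mathcal Y$ attached to each vertex $j$. A *branch* is a decorated tree with a root $o$. Let $\rho$ be any law of $(z,y)$ under which $z$ has all moments; definition (2) applies to such laws. For a decorated tree $t$ and a branch $b$, put

$$\langle t\rangle_\rho=E\Big\{w_t^\rho\prod_jg_j(y_j)\Big\},\qquad a_b^\rho=E\Big\{z_o\prod_{\{j,l\}\in b}z_j^Tz_l\prod_jg_j(y_j)\Big\}.$$

Given the law of $y$, the numbers $\langle t\rangle_\rho$ for all decorations determine $w_t^\rho$ almost everywhere. If deleting a vertex $o$ of $t$, or the root $o$ of $b$, leaves branches $b_1,\dots,b_j$, then independence gives

$$\langle t\rangle_\rho=E_\rho\Big\{g_o(y)\prod_{l\le j}z^Ta_{b_l}^\rho\Big\},\qquad a_b^\rho=E_\rho\Big\{z\,g_o(y)\prod_{l\le j}z^Ta_{b_l}^\rho\Big\}.\tag{5}$$

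If deleting an edge of $t$ leaves branches $b$ and $b'$, then

$$\langle t\rangle_\rho=(a_b^\rho)^Ta_{b'}^\rho.\tag{6}$$

The first lemma joins $\mu$ to $\nu$ by a path along which the smaller tree moments are constant and those with $v$ vertices move almost in a straight line. The vector $z$ need not be Gaussian along the path.

**Lemma A1.** *For each integer $L\ge1$ there are laws $\rho_s$ of $(z,y)$, $0\le s\le1$, with $z$ in a fixed Euclidean space, such that:*

*(i) $\rho_s$ is affine in $s$ on each interval $[j/L,(j+1)/L]$, the law of $y$ is constant, and $z$ has all moments;*

*(ii) $\rho_0=\mu$ and $\rho_1=\nu$, up to isometric embeddings of $z$;*

*(iii) tree moments on fewer than $v$ vertices do not depend on $s$;*

*(iv) the family $\dot w_s=(\partial_sw_t^{\rho_s})_{t\in\mathcal T_v}$ satisfies $\int_0^1\|\dot w_s\|\,ds\le\sqrt D+CL^{-1/2}$, where $C$ does not depend on $L$.*

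*Proof.* Call a branch *small* if it has fewer than $v/2$ vertices. By (6), the vectors $a_b$ of small branches have the same inner products under $\mu$ and $\nu$. After rotating $z$ under $\nu$, we may assume that these vectors coincide. Let $V$ be their span, and write $z=(z',z'')\in V\oplus V^\perp$. If $b$ has exactly $v/2$ vertices, then joining it to a small branch gives fewer than $v$ vertices. So (6) also yields $(a_b^\mu)'=(a_b^\nu)'$.

For $s=j/L$, define $\rho_s$ on $(V\oplus V^\perp\oplus V^\perp)\times\mathcal Y$ as follows.

- With probability $1-s$, draw $(z,y)$ from $\mu$ and return $((z',z''/\sqrt{1-s},0),y)$.
- With probability $s$, draw $(z,y)$ from $\nu$ and return $((z',0,z''/\sqrt s),y)$.

Interpolate linearly between these grid points. Properties (i) and (ii) hold.

Let $\alpha_0(s)$ and $\alpha_1(s)$ be the piecewise linear interpolants of $\sqrt{1-s}$ and $\sqrt s$ on the grid. For any $h=h(z',y)$ of polynomial growth in $z'$,

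$$E_{\rho_s}h=(1-s)E_\mu h+sE_\nu h,$$

$$E_{\rho_s}(zh)=\big((1-s)E_\mu z'h+sE_\nu z'h,\ \ \alpha_0E_\mu z''h,\ \ \alpha_1E_\nu z''h\big).$$

Induction in (5) now gives $a_b^{\rho_s}=(a_b^\mu,0,0)$ for small $b$. One more application of (5) shows that, if $b$ has $v/2$ vertices,

$$a_b^{\rho_s}=\big((a_b^\mu)',\ \alpha_0(a_b^\mu)'',\ \alpha_1(a_b^\nu)''\big).$$

Every tree with $p$ vertices has a vertex whose deletion leaves components with at most $p/2$ vertices. So if $p\le v$, one of two cases holds.

In the first case, some vertex has only small branches. This always happens when $p<v$. Then (5) gives $w_t^{\rho_s}=(1-s)w_t^\mu+sw_t^\nu$, which proves (iii).

In the second case, $p=v$ and an edge divides $t$ into equal halves. Then (6) gives

$$w_t^{\rho_s}=(1-s)w_t^\mu+sw_t^\nu+\{\alpha_0^2-(1-s)\}h_t^\mu+(\alpha_1^2-s)h_t^\nu,$$

where $h_t$ is defined as in (2), with $z''$ in place of $z$ on that edge.

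At relative position $u\in[0,1]$ in a grid interval $[s_j,s_{j+1}]$, we have $\alpha_1^2-s=-u(1-u)(\sqrt{s_{j+1}}-\sqrt{s_j})^2$. The total variation of this function on $[0,1]$ is at most $L^{-1/2}$. The same holds for $\alpha_0^2-(1-s)$, and (iv) follows. ∎

Next, regard a symmetric $n\times n$ matrix $A$ as the vector of its entries $A_e$, where $e=\{i,j\}$ and $i\le j$, with the Euclidean norm. A multi-index $H$ is then a multigraph, possibly with loops. We use the usual multi-index notation $|H|$, $H!$, $A^H$ and $\partial_H$.

Let $\mathcal C_i$ be the set of connected multigraphs containing vertex $i$, including the one with no edges, and let $N(H)$ be the vertex set of $H$. Let $A_{-Q}$ be $A$ with the rows and columns in $Q$ set to zero.

**Lemma A2.** *If $\Psi$ has $v$ continuous derivatives, then for each $i$,*

$$\Big|\Psi(A)-\sum_{H\in\mathcal C_i,\ |H|<v}\frac{A^H}{H!}\,\partial_H\Psi(A_{-N(H)})\Big|\le\sum_{H\in\mathcal C_i,\ |H|=v}|A^H|\,\sup_{A'}|\partial_H\Psi(A')|.$$

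*The supremum is over matrices obtained from $A$ by multiplying entries in the rows and columns $N(H)$ by numbers in $[0,1]$.*

*Proof.* We repeatedly expand terms of the form $(A^H/H!)\,\partial_H\Psi(A_{-Q})$, where $Q\subseteq N(H)$ and every edge of $H$ meets $Q$. Initially $H$ is the single vertex $i$ and $Q=\emptyset$. A term is finished when $Q=N(H)$.

For an unfinished term, let $j$ be the least vertex in $N(H)\setminus Q$. Apply Taylor's formula around $A_{-(Q\cup\{j\})}$ in the entries $\{j,l\}$, $l\notin Q$, with a remainder of order $v-|H|$. A multi-index $J$ in this expansion shares no edge with $H$, so $H!J!=(H+J)!$. The terms with $|H+J|<v$ again have the required form, with $Q\cup\{j\}$ in place of $Q$. The remainder terms are set aside. The process stops after at most $v$ rounds.

No edge at $j$ can be added after $j$ enters $Q$. Hence the graph of a finished or remainder term determines all the steps that produced it: each step adds every unused edge at the current vertex. So each $H\in\mathcal C_i$ with $|H|<v$ gives exactly one finished term, and each $H\in\mathcal C_i$ with $|H|=v$ gives at most one remainder term. ∎

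We now turn to tests. Averaging a test over rotations of the predictors does not increase either worst-case error. So we may assume that $S=S(XX^T,y)$, where $y=(y_1,\dots,y_n)$. We have $XX^T=A+W$, where $A=(z_i^Tz_j)$ and $W=GG^T$ is independent of $(A,y)$.

Fix $L$, let the $(z_i,y_i)$ be independent with law $\rho_s$, and define

$$\Psi(A)=E_W\,S(A+W,y),\qquad \pi(s)=E_s\Psi(A).$$

The dependence of $\Psi$ on $y$ is suppressed. The sum of the two errors of $S$ is $1-\{\pi(1)-\pi(0)\}$. Let $\mathcal H$ be the set of trees with $v$ vertices in the complete graph on $\{1,\dots,n\}$.

**Lemma A3.** *Uniformly in $S$ and in $s$ off the grid,*

$$\pi'(s)=E_s\sum_{H\in\mathcal H}\dot w_{s,H}(y)\,\partial_H\Psi(A)+o(1).$$

*Proof.* Let $\rho^0$ and $\rho^1$ be the laws at the endpoints of the grid interval containing $s$. Given $y$, draw all of $z_i\sim\rho_s(\cdot\mid y_i)$, $z_i^0\sim\rho^0(\cdot\mid y_i)$ and $z_i^1\sim\rho^1(\cdot\mid y_i)$ independently. For $c=0,1$, let $A_{i,c}$ be the Gram matrix with $z_i$ replaced by $z_i^c$. Differentiating the product measure gives

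$$\pi'(s)=L\sum_{i=1}^nE\{\Psi(A_{i,1})-\Psi(A_{i,0})\}.\tag{7}$$

Expand each $\Psi(A_{i,c})$ by Lemma A2 at vertex $i$.

Let $\varrho_j=\max(\|z_j\|,\|z_j^0\|,\|z_j^1\|)$. Every matrix at which a derivative is evaluated agrees with $A$ outside at most $v+1$ rows and columns. It therefore lies within distance

$$R=2\sqrt{(v+1)n}\,\max_j\varrho_j^2$$

of $A$. All moments of $\varrho_j$ are bounded, and $n/d=O(d^{-1/v})$. So each fixed $L^p$ norm of $R/\sqrt d$ is $O(d^{-1/(4v)})$.

Put $B_H=\sup_{\|A'-A\|\le R}|\partial_H\Psi(A')|$. Lemma S1(a) and (b), with $K=8v^2$, give for $1\le j\le v$

$$E\sum_{|H|=j}B_H^2=O(d^{-j}),\qquad E\sum_{|H|=j}\ \sup_{\|A'-A\|\le R}|\partial_H\Psi(A')-\partial_H\Psi(A)|^2=o(d^{-j}).\tag{8}$$

Consider the graphs with $j$ edges and at most $p$ vertices. There are $O(n^p)$ of them, and each belongs to at most $p$ of the sets $\mathcal C_i$. By the Cauchy–Schwarz inequality and (8), their total contribution to (7) is at most

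$$C\,E\sum_HB_H\prod_{\{l,l'\}\in H}\varrho_l\varrho_{l'}=O(n^{p/2}d^{-j/2}).$$

A connected multigraph that is not a tree has no more vertices than edges, so these graphs contribute $O(\sqrt{n/d})$. The remainder terms have $j=v$ and $p\le v+1$, so they contribute $O(\sqrt{n^{v+1}/d^v})=O(\sqrt{n/d})$.

The terms left are the trees $H$ with at most $v$ vertices. For $i\in N(H)$, the matrix $(A_{i,c})_{-N(H)}$ equals $A_{-N(H)}$. Given $y$, it is independent of $A_{i,c}^H$. Since (2) is multilinear in the conditional laws at the vertices,

$$L\sum_{i\in N(H)}E\big(A_{i,1}^H-A_{i,0}^H\mid y\big)=\partial_sw_H^{\rho_s}(y).$$

By Lemma A1(iii), this vanishes unless $H\in\mathcal H$.

Finally, $E\sum_{H\in\mathcal H}\dot w_{s,H}^2=O(n^v)$. By the second part of (8), replacing $A_{-N(H)}$ by $A$ costs $o(n^{v/2}d^{-k/2})=o(1)$. ∎

To complete the proof of Theorem 2, fix $m\ge k$, and let $\mathcal A_m$ and $G_H(\mathcal A_m)$ be as in the Supplemental Text. Lemmas A3 and S1(c) give

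$$\pi'(s)=E_s(S\Lambda_s)+o(1),\qquad \Lambda_s=\frac1{|\mathcal A_m|}\sum_{H\in\mathcal H}\dot w_{s,H}(y)\,G_H(\mathcal A_m).$$

By Lemma S2, the second moments of $\Lambda_s$ are uniformly bounded, and

$$\Lambda_s\leadsto N(0,\kappa_s^2),\qquad \kappa_s^2=\lambda\,\frac{m^k}{(m)_k}\,\|\dot w_s\|^2 .$$

So $\Lambda_s$ can be coupled with a variable $\Lambda\sim N(0,\kappa_s^2)$ in such a way that $E|\Lambda_s-\Lambda|\to0$. Since $0\le S\le1$ and $E_sS=\pi(s)$, the Neyman–Pearson lemma gives $|E(S\Lambda)|\le\kappa_s\,\phi(\Phi^{-1}(\pi(s)))$. Therefore

$$|\pi'(s)|\le\kappa_s\,\phi(\Phi^{-1}(\pi(s)))+e_d(s),$$

where $e_d$ does not depend on $S$, is uniformly bounded, and tends to zero at each $s$ off the grid.

Along any sequence of tests, the functions $\pi$ are uniformly Lipschitz. By dominated convergence, any uniform limit $\bar\pi$ of a subsequence satisfies the last inequality almost everywhere, with $e_d=0$. Thus $|(\Phi^{-1}\circ\bar\pi)'|\le\kappa_s$ almost everywhere on the set where $0<\bar\pi<1$. Either $\bar\pi$ is identically 0 or 1, or

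$$\Phi^{-1}(\bar\pi(1))-\Phi^{-1}(\bar\pi(0))\le\kappa:=\int_0^1\kappa_s\,ds .$$

In both cases $\bar\pi(1)-\bar\pi(0)\le2\Phi(\kappa/2)-1$. Hence $\liminf\mathcal R_{n,d}\ge2\Phi(-\kappa/2)$. Now let $m,L\to\infty$ and apply Lemma A1(iv). ∎

### Proof of Proposition 1

We first show that $V_\mu$ equals the span $V$ of all the vectors $a_b^\mu$. Induction in (5), with truncation of the polynomial factors, gives $V\subseteq V_\mu$.

Conversely, let $e\perp V$ and let $g$ be bounded. By (5), $E\{e^Tz\,g(y)P(\Pi_Vz)\}=0$ for every polynomial $P$. The signed measure $B\mapsto E\{e^Tz\,g(y)1_B(\Pi_Vz)\}$ has finite exponential moments and all its moments vanish, so it is zero. Thus

$$E(z-\Pi_Vz\mid\Pi_Vz,\,y)=0.\tag{9}$$

Induction now gives $V_j\subseteq V$ for all $j$, so $V=V_\mu$.

Since all the $a_b$ lie in $V$, we may replace $z$ by $\Pi_Vz$ in (5). The core therefore determines every tree moment.

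Now suppose that $v(\mu,\nu)=\infty$. By (6), after a rotation we have $a_b^\mu=a_b^\nu$ for every $b$. The first identity in (5) then shows that $E\{g(y)P(\Pi_Vz)\}$ is the same under both models, for all bounded $g$ and all polynomials $P$. By the same moment argument, the cores agree. ∎

### Proof of Theorem 3

(i) We reveal the core and then use a second moment calculation, of the kind used for single-index models by Mondelli and Montanari (2019).

Choose coordinates so that $V_\mu=V_\nu$ is spanned by the first $r_0$ indices $z'$, and so that $\tilde y=(z',y)$ has the same law under both models. Let $z''$ denote the other $r_1=r-r_0$ indices. If $r_1=0$, the models coincide, so assume that $r_1\ge1$.

Take the first $r_0$ columns of $U$ to be coordinate vectors. Let the other columns form a Haar frame $U_1$ in the remaining $d_1=d-r_0$ coordinates, denoted $\tilde x$. Let $P_0$ be the law under which $\tilde x$ is standard normal and independent of $\tilde y$. It suffices to show that each of the two mixtures over $U_1$ approaches $P_0^{\otimes n}$ in total variation.

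Replace $\tilde x$ by $\gamma\tilde x+\sqrt{1-\gamma^2}\,\zeta$, where $0<\gamma<1$ and $\zeta$ is independent and standard normal. Our bound will not depend on $\gamma$, so it extends to $\gamma=1$ by lower semicontinuity of total variation.

Let $h_\beta$ be the orthonormal Hermite polynomials on $\mathbb R^{r_1}$. By Mehler's formula, the likelihood ratio of one observation with respect to $P_0$ is

$$\ell_{U_1}=\sum_\beta\gamma^{|\beta|}c_\beta(\tilde y)\,h_\beta(U_1^T\tilde x),\qquad c_\beta=E\{h_\beta(z'')\mid\tilde y\}.$$

Here $c_0=1$ and $Ec_\beta^2\le1$. By (9), $c_\beta=0$ when $|\beta|=1$.

Let $U_2$ be an independent copy of $U_1$, let $\Gamma=U_1^TU_2$, and let $u$ be the operator norm of $\Gamma$. The correlation between Hermite components of degree $j$ in $U_1^T\tilde x$ and in $U_2^T\tilde x$ is at most $u^j$. So, for some $C=C(r)$,

$$0\le E_0(\ell_{U_1}\ell_{U_2})\le(1-u)^{-r_1}-r_1u\le(1-u^2)^{-C}\le\det(I-\Gamma^T\Gamma)^{-C}.$$

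The third inequality follows by comparing logarithms near $u=0$ and $u=1$.

The determinant has Wilks' distribution. It is a product of independent $\mathrm{Beta}\{(d_1-r_1-j+1)/2,\,r_1/2\}$ variables, $j=1,\dots,r_1$ (Muirhead, 1982, Chapter 10). The moment of order $-Cn$ of each factor tends to 1 when $n/d\to0$. Hence the $\chi^2$ divergence of each mixture from $P_0^{\otimes n}$ tends to zero.

(ii) For an $r\times r$ matrix $\Gamma$ of operator norm at most 1, let $\nu_\Gamma$ be the law of $(\Gamma z+(I-\Gamma\Gamma^T)^{1/2}\zeta,\,y)$ when $(z,y)\sim\nu$. Under $P_{\nu,U}$, the pair $(U'^Tx,y)$ has law $\nu_{U'^TU}$.

Suppose that $\mu=\nu_\Gamma$ and $\nu=\mu_{\Gamma'}$ for some $\Gamma,\Gamma'$. For bounded $g$, Jensen's inequality in both directions shows that $E[E\{g(y)\mid z\}^2]$ is the same under $\mu$ and $\nu$. In dimension $2r$, choose $U,U'$ with $U'^TU=\Gamma$. Under $P_{\nu,U}$, the variable $E\{g(y)\mid x\}$ then has the same norm as its projection $E\{g(y)\mid U'^Tx\}$, so the two are equal. This gives $P_{\nu,U}=P_{\mu,U'}$, contrary to distinctness.

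Exchanging the models if necessary, we may therefore assume that $\mu\ne\nu_\Gamma$ for all $\Gamma$. By compactness, there are $\eta>0$ and finitely many bounded functions $h_l(z,y)$, Lipschitz in $z$, such that $\max_l|\mu(h_l)-\nu_\Gamma(h_l)|\ge3\eta$ for every $\Gamma$.

When $n/d\to\infty$, the averages $n^{-1}\sum_ih_l(U'^Tx_i,y_i)$ approach their means in probability, uniformly in $U'$. This follows from Hoeffding's inequality on an $\varepsilon$-net of $(C/\varepsilon)^{dr}$ frames, together with the fact that $\|X\|\le2\sqrt n$ with probability tending to one. Accept $\mu$ if, for some $U'$, all the averages are within $\eta$ of $\mu(h_l)$. Both error probabilities tend to zero. ∎

### Proof of Theorem 4

For the lower bounds, fix $\mu,\nu\in\mathcal M$ with $\theta(\mu)<\theta(\nu)$. Truncating $\{\hat\theta-\theta(\mu)\}/\{\theta(\nu)-\theta(\mu)\}$ to $[0,1]$ gives a test. Hence

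$$2\mathcal E_{n,d}\ge\{\theta(\nu)-\theta(\mu)\}\,\mathcal R_{n,d}(\mu,\nu).$$

By Theorem 2, Proposition 1 and Theorem 3(i), $\mathcal R_{n,d}\to1$ for every pair in the relevant supremum.

For the upper bounds, let $p\le\infty$ and $\eta>0$. Consider the functionals $\mu\mapsto E_\mu T_{t,g}$, where $t$ has at most $p$ vertices and $g$ is bounded and continuous. They do not depend on $n$ or $d$. They are continuous, because the law of $z$ is fixed and has all moments.

The pairs with $|\theta(\mu)-\theta(\nu)|\ge\omega_p+\eta$ form a compact set. Each such pair is separated by one of these functionals, by Theorem 1(ii) or, if $v=1$, by the tree with one vertex. So there are $\delta>0$ and finitely many functionals such that each pair differs by more than $2\delta$ in one of them.

Let $\hat{\mathcal M}$ be the set of models in $\mathcal M$ for which all these functionals are within $\delta$ of the observed statistics. Let $\hat\theta$ be the midrange of $\theta$ on $\hat{\mathcal M}$, or 0 if that set is empty. By Theorem 1(i), $\hat{\mathcal M}$ contains the true model with probability tending to one, uniformly over $\mathcal M$. On that event the error is at most $(\omega_p+\eta)/2$. Since $\theta$ is bounded and $\eta$ is arbitrary, the upper bounds follow. ∎

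### Proof of Corollary 2

By tightness and the Arzelà–Ascoli theorem, $\mathcal M$ is compact, and weak convergence in $\mathcal M$ implies pointwise convergence of the links. So $\sigma^2=Ey^2-Ef(z)^2$ is continuous. We show that

$$c/p\le\omega_p\le1/p.\tag{10}$$

The upper bound is trivial for $p=1$. Let $p\ge2$ and $v(\mu,\nu)>p$, and put $c_j=E\{f(z)z^j\}$. The star with $j$ leaves, decorated by $g(y)=y$ at each vertex, has $\langle t\rangle=c_jc_1^j$. Monotonicity gives $c_1\ge0$, with equality only if $f$ is constant. So the two models have the same $c_0$ and $c_1$.

If $c_1=0$, the links are equal. Otherwise $c_0,\dots,c_{p-1}$ agree, and so do the coefficients $f_0,\dots,f_{p-1}$ of the links in the orthonormal Hermite basis. For each link, $\sum_{j\ge p}f_j^2\le E\{f'(z)^2\}/p\le1/p$. This proves the upper bound.

For the lower bound, let $k\ge p$ be even and larger than a sufficiently large absolute constant, with $k=O(p)$. The function $\chi(u)=\mathrm{He}_k(u)e^{-u^2/4}/\mathrm{He}_k(0)$ satisfies

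$$\chi''+(k+\tfrac12-\tfrac14u^2)\chi=0,\qquad\chi(0)=1,\qquad\chi'(0)=0 .$$

The quantity $\chi'^2+(k+\frac12-\frac14u^2)\chi^2$ has derivative $-u\chi^2/2$, so it is at most $k+\frac12$. Cramér's inequality states that $|\mathrm{He}_k(u)|e^{-u^2/4}\le1.09\sqrt{k!}$ (Abramowitz and Stegun, 1964, §22.14). Since $|\mathrm{He}_k(0)|=(k-1)!!$, it gives $\chi^2\le C\sqrt k$. Consequently

$$\chi'(u)^2+k\chi(u)^2\le Ck(1+u^2).$$

Variation of constants then gives $\chi(u)=\cos(u\sqrt{k+1/2})+O(k^{-1/2})$ for $|u|\le1$.

Let $\psi(z)=c'k^{-1/2}\chi(3z)e^{-7z^2/4}$. For a small absolute constant $c'$, the preceding bounds give $|\psi'|\le\phi$, $\psi(\pm\infty)=0$ and $E\psi(z)^2\ge c/k$. The binary models with links $\Phi$ and $\Phi\pm\psi$ therefore belong to $\mathcal M$.

Since $\psi(z)\phi(z)$ is proportional to $\mathrm{He}_k(3z)\phi(3z)$, Example 2 shows that $v=k+1>p$ for each pair of these models. The residual variance of the first exceeds the average of the other two by $E\psi(z)^2$. This proves (10), and also that $\omega_\infty=0$.

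Given $\alpha$, let $p$ be the largest integer with $1-1/p<\alpha$. Theorem 4 places the limit points of $\mathcal E_{n,d}$ in $[\omega_{p+1}/2,\,\omega_p/2]$, and $1/(p+1)\le1-\alpha<1/p$. This proves the first assertion. In the second assertion, sufficiency follows from Theorem 4(ii). Necessity follows from Theorem 4(i) and (10), applied along a subsequence on which $\log n/\log d$ stays below some $\alpha<1$. ∎

## References

Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *COLT*.

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Balcan, M.-F., Blais, E., Blum, A. and Yang, L. (2012). Active property testing. *FOCS*.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34**.

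Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

Dicker, L. H. (2012). Residual variance and the signal-to-noise ratio in high-dimensional linear models. arXiv:1209.0012.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4**.

Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.* **111**.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

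Kunisky, D., Moore, C. and Wein, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. *FOCS*.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**.

Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* **19**.

Montanari, A. and Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. and Krzakala, F. (2025). Fundamental computational limits of weak learnability in high-dimensional multi-index models. *AISTATS*.

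Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* **40**.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* **15**.

## Supplemental text: Calculations for Gaussian and Wishart matrices

Let $G$ be an $n\times(d-r)$ standard normal matrix and let $W=GG^T$. Let $\mathcal A$ be a set of $k$-tuples of distinct columns that is closed under permutation of the entries. For a simple graph $H$ with edges $\{i_1,j_1\},\dots,\{i_k,j_k\}$, put

$$G_H(\mathcal A)=\sum_{a\in\mathcal A}\ \prod_{l=1}^kG_{i_la_l}G_{j_la_l}.$$

For $m\ge k$, choose $m$ disjoint blocks of $q=\lfloor(d-r)/m\rfloor$ columns. Let $\mathcal A_m$ consist of the $k$-tuples whose entries lie in $k$ different blocks, so that $|\mathcal A_m|=(m)_kq^k$.

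**Lemma S1.** *Fix positive integers $k$, $K$ and $m\ge k$, and suppose that $n=o(d)$. Let $S$ be measurable with values in $[0,1]$, and let $\Psi(A)=ES(A+W)$. For large $d$, the function $\Psi$ has $k+K$ continuous derivatives, and the following hold uniformly in $S$ and $A$.*

*(a) $\sum_{|H|=k}\{\partial_H\Psi(A)\}^2\le Cd^{-k}$.*

*(b) For every $R>0$,*

$$\Big\{\sum_{|H|=k}\ \sup_{\|A'-A\|\le R}|\partial_H\Psi(A')-\partial_H\Psi(A)|^2\Big\}^{1/2}\le Cd^{-k/2}\Big\{\frac R{\sqrt d}+n^k\Big(\frac R{\sqrt d}\Big)^K\Big\}.$$

*(c) For coefficients $c_H$ indexed by simple graphs with $k$ edges, uniformly over $\sum_Hc_H^2\le1$,*

$$\sum_Hc_H\,\partial_H\Psi(A)=E\Big\{S(A+W)\,\frac1{|\mathcal A_m|}\sum_Hc_HG_H(\mathcal A_m)\Big\}+o(d^{-k/2}).$$

*Proof.* Let $Y$ be the Wishart matrix of one block, and put $N=q-n$. Its density is proportional to $(\det Y)^{(N-1)/2}e^{-\mathrm{tr}\,Y/2}$. For large $N$, this density, extended by zero, is continuously differentiable with an integrable gradient. Its negative logarithmic gradient $\xi$ has entries

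$$\xi_{ij}=-(N-1)(Y^{-1})_{ij}\quad(i<j),\qquad\xi_{ii}=\tfrac12\{1-(N-1)(Y^{-1})_{ii}\}.$$

The inverse Wishart moments (von Rosen, 1988) are $EY^{-1}=I/(N-1)$ and

$$\mathrm{Cov}\{(Y^{-1})_{ij},(Y^{-1})_{i'j'}\}=\frac{2\delta_{ij}\delta_{i'j'}+(N-1)(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})}{N(N-1)^2(N-3)}.$$

Hence $E\xi=0$. Each off-diagonal entry of $\xi$ has variance $(N-1)/\{N(N-3)\}$ and is uncorrelated with every other entry. The diagonal entries have covariance matrix $\{(N-1)I+\mathbf 1\mathbf 1^T\}/\{2N(N-3)\}$. So $E\xi\xi^T$ has operator norm at most $C/d$.

The density of $W$ is a convolution with one factor for each block, and we may place each derivative on a different factor. This gives the differentiability claim, by using $k+K$ blocks. It also shows that, for distinct blocks $\ell_1,\dots,\ell_k$,

$$\partial_{e_1}\cdots\partial_{e_k}\Psi(A)=E\big\{S(A+W)\,\xi_{e_1}^{(\ell_1)}\cdots\xi_{e_k}^{(\ell_k)}\big\}.\tag{11}$$

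By independence, the tensor $\xi^{(\ell_1)}\otimes\cdots\otimes\xi^{(\ell_k)}$ has a second moment matrix of operator norm at most $(C/d)^k$. Contract (11) with an arbitrary unit tensor and apply the Cauchy–Schwarz inequality. The full tensor of $k$th derivatives thus has Euclidean norm at most $(C/d)^{k/2}$. This proves (a), for every fixed order.

For (b), expand $\partial_H\Psi(A')$ around $A$ with a remainder of order $K$. For $1\le j<K$, the term of order $j$ is at most $R^j$ times the Euclidean norm of the $j$th derivative tensor of $\partial_H\Psi$ at $A$. By (a), the $\ell^2$ norm of these bounds over $H$ is at most $CR^jd^{-(k+j)/2}$. Each remainder is at most $CR^Kd^{-(k+K)/2}$, and there are at most $n^{2k}$ multigraphs $H$. Since $u^j\le u+u^K$ for $u\ge0$ and $1\le j\le K$, part (b) follows.

For (c), let $e,e'$ be off-diagonal. Integration by parts gives $E(\xi_eY_{e'})=\delta_{ee'}$, and $E(Y_eY_{e'})=q\delta_{ee'}$. The variables $\xi_e-Y_e/q$ are therefore orthogonal, with variance

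$$\frac{N-1}{N(N-3)}-\frac1q=o(1/d).$$

Order the edges of each $H$, and contract (11) with the coefficients $c_H$. Replace the factors $\xi$ by $Y/q$ one at a time. By the same tensor bound, each replacement costs $o(d^{-k/2})$. Averaging over the $(m)_k$ choices of blocks gives (c). ∎

**Lemma S2.** *Let $v\ge2$ and $k=v-1$, and suppose that $n,d\to\infty$ and $|\mathcal A|\asymp d^k$. Let the $y_i$ be iid and independent of $G$. Let $g=(g_t)_{t\in\mathcal T_v}$ have finite moments of all orders and be compatible with relabelling of vertices, so that $g_H(y)$ is defined for $H\in\mathcal H$. Then*

$$\frac1{\sqrt{n^v|\mathcal A|}}\sum_{H\in\mathcal H}g_H(y)\,G_H(\mathcal A)\leadsto N(0,\|g\|^2),$$

*and the left side has second moment at most $\|g\|^2$.*

*Proof.* Each pair $(H,a)$ gives a product of $2k$ distinct entries of $G$, and this product determines the pair. The products are thus orthonormal, and the second moment equals $\|g\|^2(n)_v/n^v$.

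Expand the moment of order $j$ as a sum over $j$ pairs $(H,a)$, which we call copies. Each summand has bounded expectation. The expectation is zero unless every entry of $G$ that occurs does so in at least two copies. In that case every row and column that occurs does so in at least two copies. The summands in which some row or column occurs in three or more copies contribute $O(n^{-1/2}+d^{-1/2})$ after normalization.

Suppose instead that each row and column that occurs does so in exactly two copies. If two copies share a row or a column, they must share all their entries in it, and hence the other index of each such entry. Since trees are connected, the two copies coincide.

The remaining summands therefore consist of pairs of identical copies, with different pairs using disjoint rows and columns, and their expectations factor. Their normalized sum is zero for odd $j$, and tends to $(j-1)!!\,\|g\|^j$ for even $j$. These are the moments of $N(0,\|g\|^2)$. ∎
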